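# A Little Help Can Add Noise: The Variance of Distillation Between Language Models That Learn in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge distillation is commonly understood to trade bias for variance. For language models, the variance half of this account rests on a single-token calculation, in which a distillation weight $\omega$ multiplies the variance by $(1-\omega)^2$. We determine what happens over a whole sequence, where each label is also context for later predictions. We study sources in which a latent vector shifts the logits of a base language model, and models that learn the unknown part of this vector efficiently in context. As sequences grow long, the factor tends to
$$(1-\omega)^2+2\omega\mu,$$
where $\mu\in[0,1]$ measures the mismatch between what the teacher and the student must learn in context. The same factor governs the student's excess risk. At $\mu=1$ it equals $1+\omega^2$, so every positive weight hurts. This occurs both for a perfect teacher and for a weak teacher with vanishing bias. We also find the optimal position-dependent weights, and prove that the smallest factor a weaker teacher can attain with any labels is exactly $\mu$.

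## 1 Introduction

Rawat et al. (2024) showed that knowledge distillation (KD) from a small language model (LM) can speed up the pre-training of a larger one. Their method, SALT, mixes the small model's next-token distribution into the labels with weight $\omega$ during an initial phase. They explain the gain through a risk bound with two competing terms. The bias term grows with the teacher's error. The variance term, a sum $\sum_t V_t$ over the $T$ positions of a sequence, is argued to fall as $\omega$ grows, even for a small teacher. The supporting calculation concerns the last position, and agrees with what is known for classification (Menon et al., 2021).

The last token is special, because it is only a label. Every other token is also an input to later predictions of both models. This raises the following question:

> *Does distillation still reduce variance when all the tokens of a sequence are counted, and by how much?*

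The answer depends on in-context learning. Suppose a model estimates the frequency of a word from the document it is reading. An occurrence at position $t$ raises the word's probability by about $1/s$ at each later position $s$. Each response is small, but together they add up to $\log(T/t)$, which is comparable to the label itself. A teacher that responds in this way puts the label noise back into its soft labels. A student that responds in this way carries the noise in its gradient even after the label has been softened. Our contributions are as follows.

(i) We show that the variance term of Rawat et al. can grow by the factor $1+\omega^2$. We then prove a finite-length obstruction to variance reduction that allows arbitrary architectures and arbitrary dependence between tokens (Secs. 3.1 and 3.2).

(ii) We prove the limiting law $(1-\omega)^2+2\omega\mu$, for both the gradient variance and the excess risk. It is symmetric in the teacher and the student (Sec. 3.3).

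(iii) We derive the best use of a given teacher. A stronger teacher should receive weight $\max\{0,1-\mu\log(T/t)\}$ at position $t$. A weaker teacher should read the whole sequence before labeling it (Sec. 4).

Isolated examples in which term-by-term averaging increases variance are known, as we discuss in Sec. 5. To our knowledge, the law above, its consequence for risk, and the optimal remedies are new.

## 2 Background

**Token-level KD.** Let $\mathcal V$ be a vocabulary of $V$ tokens. For a distribution $P$ and a function $f$ on $\mathcal V$, write $Pf=\sum_vP(v)f(v)$. Let $P_t$ and $Q_t=Q_{\theta,t}$ be the teacher's and the student's distributions for the token $x_t$. With weights $\omega_t\in[0,1]$, the KD loss on a sequence is
$$\ell^\omega(x;\theta)=-\frac1T\sum_{t=1}^T\Big[(1-\omega_t)\log Q_t(x_t)+\omega_t\,P_t\log Q_t\Big].$$
We take $\omega_t=\omega$ unless stated otherwise. The risk is $R(\theta)=\mathbb E\,\ell^0(x;\theta)$. The distilled student $\hat\theta$ minimizes the average of $\ell^\omega$ over $N$ independent sequences.

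**The variance term.** Put $\xi_t=\mathbb E[\ell^\omega\mid x_{<t}]-\mathbb E[\ell^\omega\mid x_{\le t}]$. Let $V_t(\omega)$ be the supremum of $\mathbb E[\xi_t^2\mid x_{<t}]$ over prefixes and over a finite student class $\Theta$. The token-level bound of Rawat et al. has the leading stochastic term
$$\Big(2\sum\nolimits_tV_t\,\log(|\Theta|/\delta)/N\Big)^{1/2}$$
at confidence $1-\delta$. Its bias term is proportional to the teacher's average total variation (TV) error. Their Appendix C shows that KD multiplies $\xi_T$ by $1-\omega$.

**Gradient noise.** Fix a direction in parameter space, and let $\phi_t(v)$ be the derivative of the student's logit for $v$ at position $t$. The derivative of $-T\ell^\omega$ in this direction is
$$G_\omega=\sum_{t=1}^T\big(\phi_t(x_t)-Q_t\phi_t\big)-\sum_{t=1}^T\omega_t\big(\phi_t(x_t)-P_t\phi_t\big).\tag{1}$$
Standard pre-training uses $G_0$. Our main object is the ratio $\operatorname{Var}G_\omega/\operatorname{Var}G_0$.

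## 3 Theoretical analysis: When does KD reduce the variance of a sequence?

We begin with an example, and then turn to general sources. Proofs are in Appendix A.

### 3.1 The variance term can increase with the distillation weight

**Proposition 3.1.** *Let the tokens be i.i.d. Let $\Theta$ be a finite set of unigram models with full support, and suppose $\sigma^2=\max_{\theta\in\Theta}\operatorname{Var}(\log\theta(x_1))>0$. Let the teacher be the add-one rule*
$$P_t(v)=\frac{1+\#\{s<t:x_s=v\}}{t-1+V}.$$
*Then*
$$V_t(\omega)=\frac{\sigma^2}{T^2}\Big(1-\omega+\omega\sum_{s=t}^{T-1}\frac1{s+V}\Big)^2,\qquad \lim_{T\to\infty}\frac{\sum_tV_t(\omega)}{\sum_tV_t(0)}=1+\omega^2.$$
*The teacher's average TV error is $O(T^{-1/2})$.*

The last term does shrink by $(1-\omega)^2$. However, the terms in roughly the first $1/e$ of the sequence grow, and they dominate. The risk bounds of Rawat et al. remain valid, but their variance term need not decrease in $\omega$.

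### 3.2 A finite-length obstruction for arbitrary LMs

Give each sequence a latent vector $Z\in\mathbb R^k$ with density $\pi$. Given $Z=z$, tokens are drawn from
$$D_{z,t}(v)\propto\exp\big(b_t(v)+z^\top\psi_t(v)\big).\tag{2}$$
The base logits $b_t(v)\in\mathbb R$ and the features $\psi_t(v)\in\mathbb R^k$ are arbitrary functions of $x_{<t}$. Write $D_t=D_{Z,t}$ for the true next-token distribution.

For example, $\psi_{t,j}(v)=\mathbf 1\{v=v_0\}$ describes a word $v_0$ whose frequency varies between documents. This feature is also the logit derivative for that word's output bias in any softmax LM.

**Assumption 3.2.** The features $\psi_t(v)$ are uniformly bounded. The density $\pi$ is $C^1$ on $\mathbb R^k$ and vanishes outside a compact convex set $K$. Each $J_j=\mathbb E[(\partial_j\log\pi(Z))^2]$ is finite.

One may think of $Z$ as determined by an unscored prefix, such as a title. A knowledgeable model can read many coordinates of $Z$ from the title, while a less knowledgeable one must infer them from the text. For $A\subseteq[k]$, let
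$$\mathcal F^A_t=\sigma\big(Z_{[k]\setminus A},\,x_{\le t}\big).$$
A model **misses** $A$ if its distribution at each position $t$ is $\mathcal F^A_{t-1}$-measurable. The best such model is $\bar D^A_t=\mathbb E[D_t\mid\mathcal F^A_{t-1}]$. In particular, $\bar D^\emptyset_t=D_t$.

**Theorem 3.3.** *Under Assumption 3.2, fix $T$ and $j$. Let $\phi_t=\psi_{t,j}$ and $\mathcal I=\sum_{t\le T}\mathbb E\operatorname{Var}_{D_t}(\phi_t)$.*

*(a) Let the teacher be $D_t$, and let the student be any model that misses $\{j\}$. Then*
$$\big|\operatorname{Var}G_\omega-\operatorname{Var}G_0-\omega^2\mathcal I\big|\le2\omega\sqrt{J_j\operatorname{Var}G_0}.$$

*(b) Let the student be $D_t$. Let the soft labels $P_t$ and the weights $\omega_t$ be arbitrary $\mathcal F_T^{\{j\}}$-measurable quantities. Then $\operatorname{Var}G_0=\mathcal I$ and $\operatorname{Var}G_\omega\ge\mathcal I-J_j$.*

Suppose $\mathcal I$ grows linearly in $T$, and note that $J_j$ is a constant. If $\operatorname{Var}(G_0/T)\to0$, part (a) shows that every fixed $\omega>0$ raises the variance for large $T$, although the teacher is perfect. Part (b) shows that a teacher who misses $Z_j$ removes at most an $O(1/T)$ fraction of the variance. This covers every temperature, and every rule by which the teacher selects easy tokens for KD.

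The reason is a reversal of conditioning. At one position, the perfect soft label is the conditional mean of the hard label given the past. Given $\mathcal F_T^{\{j\}}$, however, the conditional mean of the soft total $\sum_tD_t\phi_t$ is the hard total $\sum_t\phi_t(x_t)$, up to an error of mean square at most $J_j$.

### 3.3 The exact law for variance and excess risk

We now allow general directions $\phi$, and let both models learn in context. All sequences below are defined for $t=1,2,\dots$ and do not depend on $T$.

**Assumption 3.4.**

(i) There are $\lambda,C>0$ such that, for every $t$, we have $\sum_{s\le t}\operatorname{Cov}_{D_s}(\psi_s)\succeq\lambda t\,\mathrm{Id}$ with probability at least $1-C/t^2$.

(ii) The $\phi_t$ are uniformly bounded functions of $(Z,x_{<t})$. With $\Phi_t=(\phi_t,\psi_t)$, the average $t^{-1}\sum_{s\le t}\operatorname{Cov}_{D_s}(\Phi_s)$ converges in probability to a matrix $\Gamma=\Gamma(Z)$.

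(iii) The teacher misses $A$ and the student misses $B$. Both are *efficient*, meaning that
$$\mathbb E\,\mathrm{KL}(\bar D^A_t\,\|\,P_t)=o(1/t),\qquad \mathbb E\,\mathrm{KL}(\bar D^B_t\,\|\,Q_t)=o(1/t).$$

Condition (iii) restricts only the models' losses, and says nothing about their architectures. Conditions (i) and (ii) hold, for instance, when $b_t,\psi_t,\phi_t$ are fixed functions of the last $n$ tokens and no nontrivial combination of the coordinates of $\psi_t(v)$ is constant in $v$ in every context. Indeed, given $Z$, the contexts then form a finite Markov chain in which each token has probability bounded below, uniformly over $K$.

Identify a bounded coefficient vector $a=a(Z)$ with the feature $a^\top\Phi_t$, and set $\langle a,a'\rangle=\mathbb E[a^\top\Gamma a']$. We assume $\|\phi\|>0$. Define
$$\phi_A=\Gamma_{\phi A}\Gamma_{AA}^{-1}\psi_A,\qquad\phi_\emptyset=0.$$
This is the orthogonal projection of $\phi$ onto the features $c(Z)^\top\psi_A$. It is the part of $\phi$ that the teacher learns in context, and $\phi_B$ is the corresponding part for the student. The **mismatch** is
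$$\mu=\frac{\|\phi_A-\phi_B\|^2}{\|\phi\|^2}.$$
Both projections lie at distance $\|\phi\|/2$ from $\phi/2$, so $0\le\mu\le1$.

**Theorem 3.5.** *Under Assumptions 3.2 and 3.4, as $T\to\infty$, we have $\operatorname{Var}G_0/T\to\|\phi\|^2$ and*
$$\frac{\operatorname{Var}G_\omega}{\operatorname{Var}G_0}\longrightarrow(1-\omega)^2+2\omega\mu.\tag{3}$$
*Moreover, $(\mathbb EG_\omega)^2=o(T)$, and the average TV error of each model is $O(T^{-1/2})$. The variances of the individual positions' contributions to $G_\omega$ sum to $(1-\omega)^2\|\phi\|^2T+o(T)$.*

Thus the term $2\omega\mu$ comes entirely from covariances between positions. Neither the per-token variances nor the limiting per-token errors reveal it. For $k=1$ and $\phi=\psi$, the law reads as follows.

| | Student knows $Z$ | Student infers $Z$ |
|---|---|---|
| **Teacher knows $Z$** | $(1-\omega)^2$ | $1+\omega^2$ |
| **Teacher infers $Z$** | $1+\omega^2$ | $(1-\omega)^2$ |

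To pass from variance to risk, let $\phi_t(v)\in\mathbb R^d$ be a function of $x_{<t}$, and consider the student class
$$Q_{\theta,t}(v)\propto\bar D^B_t(v)\exp\big(\theta^\top\phi_t(v)\big),\qquad\theta\in\mathbb R^d.$$

**Corollary 3.6.** *Let the teacher be $\bar D^A_t$. Suppose Assumptions 3.2 and 3.4(i)–(ii) hold with this vector-valued $\phi$, and that its Gram matrix is nonsingular. Let $\bar\mu$ be the average mismatch over an orthonormal basis of the span of its coordinates.*

*Then $\theta=0$ minimizes both $R$ and the population KD loss. For each large $T$, the variable $2NT\big(R(\hat\theta)-R(0)\big)$ converges in law as $N\to\infty$. The mean of its limit tends, as $T\to\infty$, to*
$$d\,\big[(1-\omega)^2+2\omega\bar\mu\big].$$

Here KD has no bias at all. Take $\bar\mu=1$ and $\omega=2/3$, essentially the weight used in SALT. The single-token calculation predicts $1/9$ of the excess risk of standard pre-training, whereas the true factor is $13/9$.

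Features that vary with relative position can be worse still.

**Proposition 3.7.** *Let the teacher be $\bar D^A_t$ and the student $\bar D^B_t$, with $A\subseteq B$. For every $T$ and all features $\phi_t$ that are functions of $x_{<t}$,*
$$\operatorname{Var}G_\omega\le(1+\omega)^2\operatorname{Var}G_0.$$
*The constant cannot be improved, even for the perfect teacher.*

## 4 Distilling between in-context learners

We now use the law to choose weights and labels. Assumptions 3.2 and 3.4 remain in force, and proofs are in Appendix B.

**Choosing the weights.** By (3), the best constant weight is $\omega=1-\mu$, which gives the factor $\mu(2-\mu)$. Pure distillation beats standard pre-training in the limit exactly when $\mu<1/2$. Hard labels therefore have a role even when the teacher is perfect.

For a fixed weak teacher and fixed $\phi$, the mismatch can only grow as $B$ shrinks inside $A$. The best weight thus falls as the student comes to know more. This suggests a reason for SALT's second stage that does not involve bias, although we do not analyze training dynamics.

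The weight may also depend on position. Write $L(u)=\log(1/u)$.

**Theorem 4.1.** *Let $\omega_t=w(t/T)$ for a continuous $w:[0,1]\to[0,1]$. Then*
$$\frac{\operatorname{Var}G_\omega}{\operatorname{Var}G_0}\longrightarrow\int_0^1\Big[(1-w)^2+2w(\alpha+\beta L)\Big]du,\tag{4}$$
*where*
$$\alpha=\frac{\langle\phi_A,\phi_A-\phi_B\rangle}{\|\phi\|^2},\qquad\beta=\frac{\langle\phi_B,\phi_B-\phi_A\rangle}{\|\phi\|^2},\qquad\alpha+\beta=\mu.$$

*(a) For a stronger teacher ($A\subseteq B$) with $\mu>0$, the minimizer is $w(u)=\max\{0,1-\mu L(u)\}$. The minimum is $2\mu(1-\mu)+2\mu^2e^{-1/\mu}$.*

*(b) For a weaker teacher ($B\subseteq A$), the minimizer is the constant $1-\mu$. The minimum is $\mu(2-\mu)$.*

At $\mu=1$ no constant weight helps. A stronger teacher can nevertheless achieve the factor $2/e$, by using only hard labels on the first $1/e$ of the sequence and then raising the weight logarithmically.

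**Choosing the labels.** Position-dependent weights do not improve on constant ones for a weaker teacher, but different labels can. During pre-training the whole sequence is available, so the teacher need not predict from left to right. Define the *hindsight labels*
$$\widetilde P_t=\mathbb E\big[\bar D^B_t\mid\mathcal F^A_T\big].$$
For $B=\emptyset$, the teacher reads the sequence, forms its posterior on $Z$, and averages $D_{z,t}$ over that posterior at each position.

**Theorem 4.2.** *Let $B\subseteq A$, let the student be $\bar D^B_t$, and let each $\phi_t$ be a function of $x_{<t}$. Put $W_T=\mathbb E\operatorname{Var}(G_0\mid\mathcal F^A_T)$.*

*(a) All $\mathcal F^A_T$-measurable labels and weights satisfy $\operatorname{Var}G_\omega\ge W_T$.*

*(b) With hindsight labels and constant weight $\omega$, we have $\mathbb EG_\omega=0$ and*
$$\operatorname{Var}G_\omega=W_T+(1-\omega)^2\big(\operatorname{Var}G_0-W_T\big).$$

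*(c) As $T\to\infty$, $W_T/\operatorname{Var}G_0\to\mu$.*

So $\mu$ is exactly the fraction of the noise that a weaker teacher cannot remove. Hindsight labels make the variance nonincreasing in $\omega$ at every length, and they attain the lower bound at $\omega=1$.

## 5 Related work

**Variance reduction by KD.** Menon et al. (2021) showed that Bayes class probabilities lower the variance of the empirical risk. Safaryan et al. (2023) interpreted KD as partial variance reduction, a view reflected in (1). Morad et al. (2026) analyzed SGD with Bayesian teachers. Xie, Schmidt and Duchi (2026) proved that distilled SGD has smaller asymptotic covariance in generalized linear models, including when the student sees fewer covariates than the teacher. These results concern independent examples. Corollary 3.6 shows that the comparison can reverse for sequences.

**Conditioning with dependent terms.** It has long been known in Markov chain Monte Carlo that term-by-term conditioning can increase variance (Geyer, 1995). For LMs, Amini et al. (2025) stated a variance guarantee for a per-token KL estimator. Re et al. (2026) refuted it with a two-token example and fitted a control-variate coefficient instead. *The Supervision Ladder for Tabular Foundation Models* (2026) reports an instance where exact targets raise gradient variance through covariance between query rows, and where the effect reverses when the teacher sees all the queries. These last two works are the closest to ours. We show that the increase is systematic under in-context learning, and determine its size and the optimal corrections.

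**In-context learning and practice.** Model (2) is in the spirit of log-linear latent models of text (Arora et al., 2016) and of the Bayesian account of in-context learning (Xie et al., 2022). Goyal et al. (2025) found that distilled pre-training can impair in-context learning, which they attribute to imperfect soft labels on low-entropy tokens. Lu and Liu (2026) measured teacher-dependent optimal mixing weights. Liu et al. (2026) used weights that increase with position in on-policy self-distillation, motivated by teacher reliability.

**Techniques.** Lemma A.1 is the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Lemma A.2 is a version of the classical linearization of a posterior mean. The logarithmic kernel and identity (8) are familiar from innovation transforms and enlargements of filtrations (Jeulin and Yor, 1979; Khmaladze, 1981). The same integrals arise in the evaluation of recursively estimated forecasts (West, 1996).

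## 6 Conclusion

Over a long sequence, the variance reduction from KD depends on whether the teacher and the student learn the same things in context. A mismatch adds $2\omega\mu$ to the single-token factor, whichever model knows more.

The limiting law holds the latent dimension fixed and requires efficient in-context learning. Theorem 3.3 needs neither condition, but covers only directions along which documents vary. We have not measured $\mu$ in trained LMs, and testing the proposed weights and labels at scale remains open.

## Appendix A. Proofs for Section 3

Integrals without limits are over $[0,1]$. We use $\int L=1$ and $\int L^2=2$.

### A.1 Proof of Proposition 3.1

Put $f=-\log\theta$ and $r_t=\sum_{s=t}^{T-1}(s+V)^{-1}$. Collecting the occurrences of $f(x_t)$ gives
$$T\ell^\omega=\text{constant}+\sum_t(1-\omega+\omega r_t)f(x_t).$$
Independence gives the formula for $V_t$.

For $u\in(0,1]$, we have $0\le r_{\lceil uT\rceil}\le L(u)$ and $r_{\lceil uT\rceil}\to L(u)$. By dominated convergence, the ratio tends to $\int(1-\omega+\omega L)^2=1+\omega^2$.

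Each $P_t(v)$ has bias $O(1/t)$ and variance $O(1/t)$. The expected TV error at position $t$ is therefore $O(t^{-1/2})$, and averaging gives the last claim. ∎

### A.2 Proof of Theorem 3.3

Let $p_z$ denote the likelihood under (2). For a fixed set $A$, define
$$S_t(z)=\nabla_{z_A}\log p_z(x_{\le t})=\sum_{s\le t}\big(\psi_{s,A}(x_s)-D_{z,s}\psi_{s,A}\big).$$
Then $S_t=S_t(Z)$ is a martingale with bounded increments for the filtration $\mathcal G_t=\sigma(Z,x_{\le t})$.

**Lemma A.1.** *For every $t$, $\ \mathbb E\big|\mathbb E[S_t\mid\mathcal F^A_t]\big|^2\le\sum_{j\in A}J_j$.*

*Proof.* Fix the tokens and the coordinates outside $A$. The function $z_A\mapsto\pi(z)p_z(x_{\le t})$ is $C^1$ with compact support, so its gradient integrates to zero. This gradient equals $\pi p_z\,(S_t(z)+\nabla_A\log\pi)$ where $\pi>0$. It vanishes where $\pi=0$, since $\pi$ is nonnegative. Hence
$$\mathbb E[S_t\mid\mathcal F^A_t]=-\mathbb E[\nabla_A\log\pi(Z)\mid\mathcal F^A_t].$$
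Jensen's inequality completes the proof. ∎

Now take $A=\{j\}$, so that $\mathbb ES_T=0$ and $\mathbb ES_T^2=\mathcal I$. By Lemma A.1 and Cauchy–Schwarz, every square-integrable, $\mathcal F_T^{\{j\}}$-measurable $Y$ satisfies
$$|\operatorname{Cov}(S_T,Y)|\le\sqrt{J_j\operatorname{Var}Y}.\tag{5}$$

In case (a), $G_\omega=G_0-\omega S_T$, and $G_0$ is $\mathcal F_T^{\{j\}}$-measurable. Expand the variance and apply (5) with $Y=G_0$.

In case (b), $G_0=S_T$ and $G_\omega=S_T-Y$, where $Y$ is the second sum in (1). It is $\mathcal F_T^{\{j\}}$-measurable, so
$$\operatorname{Var}G_\omega\ge\mathcal I+\operatorname{Var}Y-2\sqrt{J_j\operatorname{Var}Y}\ge\mathcal I-J_j.\qquad∎$$

### A.3 The response of an efficient model

Assumptions 3.2 and 3.4 hold throughout this subsection. They imply that $\Gamma$ is bounded and that $\Gamma_{AA}\succeq\lambda\,\mathrm{Id}$ almost surely. By boundedness, the convergence in Assumption 3.4(ii) also holds in $L^4$.

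We state the lemmas for the teacher. They hold for the student with $B$ in place of $A$. Put $c_t=\operatorname{Cov}_{D_t}(\psi_{t,A},\phi_t)$.

**Lemma A.2.** *We have $\|\mathrm{TV}(P_t,D_t)\|_{L^2}=O(t^{-1/2})$ and $\mathbb E[Z_A\mid\mathcal F^A_t]\to Z_A$ in $L^2$. Moreover,*
$$\big\|(P_{t+1}-D_{t+1})\phi_{t+1}-c_{t+1}^\top\Gamma_{AA}^{-1}S_t/t\big\|_{L^2}=o(t^{-1/2}).$$

*Proof.* Pinsker's inequality and efficiency give $\|\mathrm{TV}(P_t,\bar D^A_t)\|_{L^2}=o(t^{-1/2})$. We may therefore take $P_t=\bar D^A_t$ and assume $A\ne\emptyset$.

Draw $Z'$ from the law of $Z$ given $\mathcal F^A_t$, conditionally independently of $Z$. Then $Z'$ agrees with $Z$ outside $A$, and $(Z',x_{\le t})$ has the same law as $(Z,x_{\le t})$. Set
$$\Delta=Z'_A-Z_A,\qquad\delta_t=\mathbb E[\Delta\mid\mathcal G_t]=\mathbb E[Z_A\mid\mathcal F^A_t]-Z_A.$$

*Step 1: concentration.* The Jacobian of $S_t(z)$ in $z_A$ is $-I_t(z)$, where $I_t(z)=\sum_{s\le t}\operatorname{Cov}_{D_{z,s}}(\psi_{s,A})$. Boundedness gives $\kappa>0$ such that $D_{z,s}\ge\kappa D_{z',s}$ for all $z,z'\in K$. Since a variance is a minimum of mean squared deviations, it follows that $I_t(z)\succeq\kappa I_t(Z)$.

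Outside an event of probability at most $C/t^2$, we thus have $I_t(z)\succeq\kappa\lambda t\,\mathrm{Id}$ throughout $K$. Integrating along the segment from $Z$ to $Z'$ then gives
$$\kappa\lambda t|\Delta|\le|S_t(Z)-S_t(Z')|.$$
The two scores have the same law, and their fourth moments are $O(t^2)$ by Azuma's inequality. On the exceptional event, $|\Delta|\le\operatorname{diam}K$. Consequently,
$$\mathbb E|\Delta|^4=O(t^{-2}).\tag{6}$$
This proves that $\delta_t\to0$ in $L^2$. It also proves the TV bound, since $\bar D^A_{t+1}=\mathbb E[D_{Z',t+1}\mid\mathcal G_t]$ and $D_{z,t+1}$ is uniformly Lipschitz in $z$.

*Step 2: linearization.* For bounded $f$, the map $z\mapsto D_{z,s}f$ has gradient $\operatorname{Cov}_{D_{z,s}}(\psi_s,f)$ and uniformly bounded second derivatives. Hence
$$S_t(Z')=S_t-I_t(Z)\Delta+O(t|\Delta|^2).$$
Condition on $\mathcal G_t$. The left side becomes $\mathbb E[S_t\mid\mathcal F^A_t]$, so Lemma A.1 and (6) give $\|I_t(Z)\delta_t-S_t\|_{L^2}=O(1)$. Also,
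$$\|(I_t(Z)/t-\Gamma_{AA})\delta_t\|_{L^2}\le\|I_t(Z)/t-\Gamma_{AA}\|_{L^4}\,\|\delta_t\|_{L^4}=o(t^{-1/2}).$$
It follows that $\|\delta_t-\Gamma_{AA}^{-1}S_t/t\|_{L^2}=o(t^{-1/2})$.

Finally, hold the $\mathcal G_t$-measurable function $\phi_{t+1}$ fixed and expand:
$$(D_{Z',t+1}-D_{t+1})\phi_{t+1}=c_{t+1}^\top\Delta+O(|\Delta|^2).$$
Conditioning on $\mathcal G_t$ and using (6) proves the lemma. ∎

Write $X\approx Y$ when $\|X-Y\|_{L^2}=o(\sqrt T)$. For a bounded coefficient vector $a(Z)$, let
$$\varepsilon_t(a)=a^\top\big(\Phi_t(x_t)-D_t\Phi_t\big).$$
These are bounded martingale differences for $\mathcal G_t$. For continuous $w:[0,1]\to\mathbb R$, define
$$h^w_s=\sum_{t=s+1}^T\frac{w(t/T)}{t-1},\qquad(Hw)(u)=\int_u^1\frac{w(r)}r\,dr.$$
The step functions $u\mapsto h^w_{\lceil uT\rceil}$ converge pointwise to $Hw$ on $(0,1]$ and are dominated by $\|w\|_\infty(1+L)$. They therefore converge in $L^2[0,1]$.

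**Lemma A.3.** *For continuous $w$,*
$$\sum_tw(t/T)\big(\phi_t(x_t)-P_t\phi_t\big)\approx\sum_t\big[w(t/T)\,\varepsilon_t(\phi)-h^w_t\,\varepsilon_t(\phi_A)\big].$$

*Proof.* We have $\phi_t(x_t)-P_t\phi_t=\varepsilon_t(\phi)-(P_t-D_t)\phi_t$. Summing the errors in Lemma A.2 gives
$$\sum_tw(t/T)(P_t-D_t)\phi_t\approx\sum_{t=2}^Tc_t^\top Y_t,\qquad Y_t=\frac{w(t/T)}{t-1}\,\Gamma_{AA}^{-1}S_{t-1}.$$
Note that $\|Y_t\|_{L^4}=O(t^{-1/2})$.

We claim that $\sum_t(c_t-\gamma)^\top Y_t\approx0$, where $\gamma=\Gamma_{A\phi}$. Fix $\eta\in(0,1)$ and an integer $m\ge1$. The indices $t\le\eta T$ contribute $O(\sqrt{\eta T})$ in $L^2$. Divide the remaining indices into $m$ consecutive blocks, each of length at most $T/m+1$.

If $t$ lies in a block starting at $t_0$, then $\|S_{t-1}-S_{t_0-1}\|_{L^2}=O(\sqrt{T/m})$. For large $T$, this gives
$$\|Y_t-Y_{t_0}\|_{L^2}\le C_\eta\Big(m^{-1/2}+\sup_{|u-u'|\le1/m}|w(u)-w(u')|\Big)T^{-1/2}.$$
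Replacing each $Y_t$ by $Y_{t_0}$ thus costs $\sqrt T$ times a quantity that vanishes as $m\to\infty$. After this replacement, each block contributes at most
$$\|Y_{t_0}\|_{L^4}\,\Big\|\sum_{t\in\text{block}}(c_t-\gamma)\Big\|_{L^4}=O_\eta(T^{-1/2})\cdot o(T),$$
by Assumption 3.4(ii). Letting $T\to\infty$, then $m\to\infty$, and then $\eta\to0$ proves the claim.

Since $\gamma^\top\Gamma_{AA}^{-1}S_{t-1}=\sum_{s<t}\varepsilon_s(\phi_A)$, exchanging sums gives $\sum_t\gamma^\top Y_t=\sum_sh^w_s\,\varepsilon_s(\phi_A)$. ∎

**Lemma A.4.** *Let $a_1,\dots,a_r$ be bounded coefficient vectors. Let $g_{i,t}$ be deterministic numbers, depending on $T$, such that $u\mapsto g_{i,\lceil uT\rceil}$ converges to $g_i$ in $L^2[0,1]$. Then*
$$\frac1T\,\mathbb E\Big(\sum_{t,i}g_{i,t}\,\varepsilon_t(a_i)\Big)^2\longrightarrow\int\Big\|\sum_ig_i(u)a_i\Big\|^2du.$$

*Proof.* By martingale orthogonality, the left side equals $\sum_{i,j}T^{-1}\sum_tg_{i,t}g_{j,t}e^{ij}_t$, where $e^{ij}_t=\mathbb E[a_i^\top\operatorname{Cov}_{D_t}(\Phi_t)a_j]$. This bounded sequence has Cesàro limit $\langle a_i,a_j\rangle$. Its step functions therefore converge to that constant when integrated against indicators of intervals, and hence against any $L^1$ function. The step functions of $g_{i,t}g_{j,t}$ converge to $g_ig_j$ in $L^1$, which gives the result. ∎

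### A.4 Proof of Theorem 3.5 and formula (4)

Let $\omega_t=w(t/T)$. In (1), apply Lemma A.3 to the student with weight $1$ and to the teacher with weight $w$. The resulting approximation has mean zero, so $\mathbb EG_\omega=o(\sqrt T)$. Since $H1=L$, Lemma A.4 gives
$$\frac{\operatorname{Var}G_\omega}T\longrightarrow\int\big\|(\phi-L\phi_B)-(w\phi-(Hw)\phi_A)\big\|^2du.\tag{7}$$

For bounded $f$ and $g$, Fubini's theorem gives $\int Hf=\int f$ and
$$\int Hf\cdot Hg=\iint\frac{f(r)g(s)}{\max(r,s)}\,dr\,ds=\int(f\,Hg+g\,Hf).\tag{8}$$
In particular, $\int(Hw)^2=2\int w\,Hw$ and $\int L\,Hw=\int w(1+L)$.

Use also $\langle\phi,\phi_A\rangle=\|\phi_A\|^2$ and $\langle\phi,\phi_B\rangle=\|\phi_B\|^2$. The squared norms of the two brackets in (7) then integrate to $\|\phi\|^2$ and $\|\phi\|^2\int w^2$. Their inner product integrates to
$$\int w\Big[\|\phi\|^2-\|\phi_A\|^2-L\|\phi_B\|^2+(1+L)\langle\phi_A,\phi_B\rangle\Big]=\|\phi\|^2\int w(1-\alpha-\beta L).$$
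Taking $w=0$ gives $\operatorname{Var}G_0/T\to\|\phi\|^2$, and (4) follows. Taking $w=\omega$ gives (3), because $\alpha+\beta=\mu$.

The TV claim follows from Lemma A.2. The same lemma shows that position $t$ contributes $(1-\omega)\varepsilon_t(\phi)$ to $G_\omega$, up to an $L^2$ error of $O(t^{-1/2})$. Summing the variances proves the last claim. ∎

### A.5 Proof of Corollary 3.6

Reparameterize so that the coordinates of $\phi$ are orthonormal. The loss is an affine function of $\theta$ plus
$$\frac1T\sum_t\log\big(\bar D^B_t\,e^{\theta^\top\phi_t}\big).$$
It is convex, has bounded third derivatives, and has a Hessian that does not depend on the labels or on $\omega$.

At $\theta=0$, the two sums in (1) are mean-zero martingales for $\mathcal F^B_t$ and $\mathcal F^A_t$, respectively. Thus $0$ minimizes the population loss for every $\omega$. The population Hessian there is
$$\Sigma_T=\frac1T\sum_t\mathbb E\operatorname{Cov}_{\bar D^B_t}(\phi_t).$$
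By the TV bound in Lemma A.2, $\Sigma_T\to\mathrm{Id}$.

Fix $T$ with $\Sigma_T\succ0$. The empirical gradient at $0$ is $O_p(N^{-1/2})$, and the empirical Hessian at $0$ tends to $\Sigma_T$. By convexity and Taylor's theorem, a unique minimizer exists with probability tending to one, and
$$\hat\theta=\Sigma_T^{-1}\frac1{NT}\sum_{i=1}^NG_\omega^{(i)}+o_p(N^{-1/2}).$$
Also, $R(\hat\theta)-R(0)=\frac12\hat\theta^\top\Sigma_T\hat\theta+o_p(N^{-1})$.

By the central limit theorem, $2NT(R(\hat\theta)-R(0))$ converges in law to a Gaussian quadratic form with mean $\operatorname{tr}\big(\Sigma_T^{-1}\operatorname{Cov}(G_\omega)\big)/T$. Apply Theorem 3.5 to each coordinate. ∎

### A.6 Proof of Proposition 3.7

Write $G_\omega=G_0-\omega U$, where $U=\sum_t(\phi_t(x_t)-\bar D^A_t\phi_t)$. Both $G_0$ and $U$ are sums of martingale differences in their own filtrations. Since $\mathcal F^B_t\subseteq\mathcal F^A_t$,
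$$\mathbb EU^2=\sum_t\mathbb E\operatorname{Var}(\phi_t(x_t)\mid\mathcal F^A_{t-1})\le\sum_t\mathbb E\operatorname{Var}(\phi_t(x_t)\mid\mathcal F^B_{t-1})=\mathbb EG_0^2.$$
The triangle inequality in $L^2$ gives the bound.

For sharpness, take $k=1$, $A=\emptyset$ and $B=\{1\}$, with any source satisfying Assumptions 3.2 and 3.4 for $\phi=\psi$. Use the features $g(t/T)\psi_t$, where $g$ is continuous and nonzero. By Lemmas A.3 and A.4 and identity (8), the variance ratio tends to
$$\frac{\int((1-\omega)g-Hg)^2}{\int(g-Hg)^2}=(1-\omega)^2+\omega\,\frac{\int(Hg)^2}{\int g^2}.$$
Hardy's inequality with its sharp constant states that $H$ has norm $2$ on $L^2[0,1]$. Continuous functions are dense, so the supremum is $(1-\omega)^2+4\omega=(1+\omega)^2$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Formula (4) was proved in Appendix A.4.

If $A\subseteq B$, then $\langle\phi_A,\phi_B\rangle=\|\phi_A\|^2$, so $\alpha=0$ and $\beta=\mu$. The integrand is $1-2w(1-\mu L)+w^2$. Its pointwise minimizer in $[0,1]$ is $\max\{0,1-\mu L\}$, which extends continuously to $u=0$. Substituting $l=L(u)$ gives the minimum
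$$1-\int_0^{1/\mu}(1-\mu l)^2e^{-l}\,dl=2\mu(1-\mu)+2\mu^2e^{-1/\mu}.$$

If $B\subseteq A$, then $\alpha=\mu$ and $\beta=0$. The integrand is $(1-w)^2+2w\mu$, which is minimized at $w=1-\mu$ with value $\mu(2-\mu)$. ∎

### B.2 Proof of Theorem 4.2

(a) The second sum in (1) is $\mathcal F^A_T$-measurable. Hence $\operatorname{Var}(G_\omega\mid\mathcal F^A_T)=\operatorname{Var}(G_0\mid\mathcal F^A_T)$, and the law of total variance gives the bound.

(b) With hindsight labels, $G_\omega=G_0-\omega Y$, where $Y=\mathbb E[G_0\mid\mathcal F^A_T]$. Since $\mathbb EG_0=0$, the decomposition $G_\omega=(G_0-Y)+(1-\omega)Y$ has two centered, orthogonal terms. Their variances give the formula.

(c) The case $A=\emptyset$ is immediate. Otherwise, since $B\subseteq A$, we can write $\phi_A-\phi_B=a(Z)^\top\psi_A$ with $a$ bounded. Define the $\mathcal F^A_T$-measurable variables
$$U=\sum_t\big(\phi_t(x_t)-\bar D^A_t\phi_t\big),\qquad U'=\sum_t\big(\psi_{t,A}(x_t)-\bar D^A_t\psi_{t,A}\big).$$
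Let $X=\sum_th^1_t\,\varepsilon_t(\psi_A)$, understood coordinatewise. Applying Lemma A.3 to $G_0$, to $U$, and to each coordinate of $U'$ gives
$$G_0\approx U+a^\top X,\qquad U'\approx S_T-X.$$

By Lemma A.2, $Z$ is measurable with respect to $\mathcal F^A_\infty$, up to null sets. Martingale convergence therefore shows that the bounded vector $\hat a=\mathbb E[a(Z)\mid\mathcal F^A_T]$ tends to $a(Z)$ in $L^4$. Since $\sum_t(h^1_t)^2=O(T)$, Azuma's inequality shows that both $X$ and $S_T$ have $L^4$ norm $O(\sqrt T)$. Thus $a^\top X\approx\hat a^\top X$ and $a^\top S_T\approx\hat a^\top S_T$, and so
$$G_0\approx\big(U-\hat a^\top U'\big)+\hat a^\top S_T.$$

The bracket is $\mathcal F^A_T$-measurable. By Lemma A.1, the conditional mean of the last term has $L^2$ norm $O(1)$. Conditional expectation is an $L^2$ contraction, so
$$G_0-\mathbb E[G_0\mid\mathcal F^A_T]\approx a^\top S_T=\sum_t\varepsilon_t(\phi_A-\phi_B).$$
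Lemma A.4 gives $W_T/T\to\|\phi_A-\phi_B\|^2$. Dividing by $\operatorname{Var}G_0/T\to\|\phi\|^2$ completes the proof. ∎
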